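# Rate Loss of Order $L^{-2}$ for Shifted Spatially "Mt. Fuji" Coupled LDPC Codes over the Erasure Channel, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spatially "Mt. Fuji" coupling makes the termination rate loss of a coupled low-density parity check (LDPC) ensemble exponentially small, but it lowers the threshold. We determine how small the combined loss can be over the binary erasure channel. We fix the variable degree $l\ge3$ and the check degree $r>l$, allow arbitrary shortening, and use a uniformly random matching in each of $L$ check sections. The loss is measured against the design rate and the potential threshold $\epsilon^*$ of the uncoupled ensemble. Every Mt. Fuji ensemble loses $\Omega(L^{-1})$, and every ensemble in the class loses $\Omega(L^{-2})$. For erasure probabilities at least $\epsilon^*+CL^{-1/2}$, we attain $O(L^{-2})$ by shifting a mountain of check nodes against a mountain of variable nodes. At code length $N$, this construction has vanishing block error probability with loss $O(N^{-2/(5+\gamma)})$, for any fixed $\gamma\in(0,1]$.

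**Index Terms**—spatially coupled codes, rate loss, potential function, finite-length code performance

## I. Introduction

Spatial coupling raises the belief propagation (BP) threshold of an $(l,r)$-regular LDPC ensemble toward its potential threshold $\epsilon^*$, which is its maximum a posteriori threshold [1], [2]. The price is a rate loss of order $1/L$ for a chain of $L$ sections. One-sided termination, partial shortening, irregular termination and non-uniform edge spreading all reduce this loss [3]–[7]. Multidimensional coupling with a bounded seed again shortens a fraction of order $1/L$, where $L$ is the total number of positions [8]. We know of no earlier construction with fixed degrees that improves the order without giving up a comparable amount of threshold.

In the spatially "Mt. Fuji" coupled (SFC) ensemble of Nakahara, Saito and Matsushima [9], the sections grow by a factor $\alpha$ per step toward the middle of the chain. Its rate loss is exponentially small in $L$. Nakahara and Matsushima [10] analyze its waterfall over the binary erasure channel (BEC), and their computed thresholds fall as $\alpha$ grows. This raises the question of how much unequal sections can gain when rate and threshold are counted together.

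For an ensemble of design rate $R$ that is decodable over BEC($\epsilon$), we therefore study the *loss*

$$\delta=\Big(1-\frac lr-R\Big)+\frac lr\Big(1-\frac{\epsilon}{\epsilon^*}\Big).\tag{1}$$

For $\epsilon\ge\epsilon^*$, this is the rate lost relative to the uncoupled ensemble that has been shortened until its potential threshold is $\epsilon$. For the ensembles of Section II, whose degrees are fixed but whose section sizes, connections and shortening are arbitrary, we prove the following.

1. Every ensemble has $\delta=\Omega(L^{-2})$. Moreover, $\delta=\Omega(L^{-1})$ for every SFC ensemble, for every ensemble with equal sections, and whenever $\epsilon\le\epsilon^*$ (Section III).
2. For $\epsilon\ge\epsilon^*+CL^{-1/2}$, a *shifted* SFC ensemble has $\delta=O(L^{-2})$ (Section IV).
3. In the same range of $\epsilon$, the shifted ensemble has vanishing block error probability with $\delta=O(N^{-2/(5+\gamma)})$, for any fixed $\gamma\in(0,1]$ (Section V).

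The third result should be compared with the loss of about $N^{-1/3}$ that heuristic scaling laws predict for ordinary chains [11], [12]. All three results concern the gap to the uncoupled benchmark, not the gap to capacity.

The closest earlier idea is due to Kudekar and Urbanke [13]. For uncoupled irregular ensembles with growing degrees, they shift a variable degree profile against a tapered check degree profile on a logarithmic degree axis of width $n$, and obtain a gap $O(n^{-2})$. They also derive lower bounds from the sign of the potential at test messages. Here the degrees stay fixed and the shift is spatial. We further use the potential method of [2], the stationary front of [14], the classical comparison with sliding fronts [15], and random lifetimes as in [16].

## II. Preliminary

Fix integers $r>l\ge3$, called $d_c$ and $d_v$ in [10]. Positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $l$ and $r$, and in Section V also on $\gamma$. We write $[1,L]=\{1,\dots,L\}$, $t_+=\max(t,0)$ and $\langle t\rangle=1+|t|$.

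### A. Ensembles with $L$ sections

An ensemble is specified by the following three steps.

1. *Check nodes.* Section $u\in[1,L]$ has $m_u\ge1$ check nodes of degree $r$, and hence $S_u=rm_u$ sockets.
2. *Variable nodes.* Each of the $N$ variable nodes $a$ has $l$ half-edges, directed to prescribed sections $u_1(a),\dots,u_l(a)$. Section $u$ receives $D_u\le S_u$ half-edges.
3. *Edges.* Independently in each section, the half-edges are attached to the sockets by a uniformly random injection. The unused sockets belong to shortened dummy nodes.

The design rate is $R=1-\sum_um_u/N$. Put

$$S=\sum_uS_u,\qquad \mu_u=S_u/S,\qquad s_u=D_u/S_u .$$

The class contains the ensembles of [10], [11] when their section sizes are integral. It does not cover protograph ensembles, which also prescribe the edge types at each check node.

Let $g(x)=1-(1-x)^{r-1}$ and

$$P(y)=\sum_a\prod_{j=1}^ly_{u_j(a)},\qquad F_u(y)=\frac{\epsilon}{S_u}\frac{\partial P}{\partial y_u}(y).$$

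Density evolution is the iteration $y_u\leftarrow g(F_u(y))$, started from $y=\mathbf 1$. The ensemble is *decodable at $\epsilon$* if the iteration tends to $0$. By monotonicity, this holds exactly when no nonzero $y\in[0,1]^L$ satisfies $y\le g(F(y))$.

The inequality of arithmetic and geometric means gives

$$P(y)\le\sum_uD_uy_u^l/l\qquad(y\ge0).\tag{2}$$

### B. The uncoupled ensemble

Define

$$G(y)=\int_0^yg^{-1},\qquad \epsilon^*=\min_{0<y\le1}\frac{lG(y)}{y^l},\qquad V(y)=G(y)-\frac{\epsilon^*y^l}{l}\ge0 .$$

For $(l,r)=(3,6)$, $\epsilon^*\approx0.48815$. An uncoupled ensemble ($L=1$) with $s_1=s$ has rate $1-l/(rs)$ and potential threshold $\epsilon^*/s$. These pairs satisfy $\delta=0$, which explains (1).

Put $h(y)=g(\epsilon^*y^{l-1})$ and $E(y)=g^{-1}(y)/y^{l-1}$.

**Lemma 1.** The fixed points of $h$ in $[0,1]$ are $0<y^\circ<y^*<1$, and $V(y^*)=0<V(y^\circ)$. Moreover, $h'(y^*)<1$, $h(y)<y$ on $(y^*,1]$, and $\min E<\epsilon^*<1$.

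*Proof.* With $y=g(x)$,

$$\frac{d\ln E}{d\ln x}=1-\frac{(l-1)(r-1)}{\sum_{j=0}^{r-2}(1-x)^{-j}},$$

which increases strictly from $2-l$ to $1$. So $E$ decreases from $\infty$ and then increases to $E(1)=1$, with a single critical point. Also $V'=y^{l-1}(E-\epsilon^*)$.

Since $G(y)/y^l\to\infty$ as $y\to0$, the function $V$ has a zero $y^*>0$. From $\epsilon^*\le lG(1)=l/r$ we get $V'(1)>0$, so $y^*<1$ and $V'(y^*)=0$. Rolle's theorem gives $y^\circ\in(0,y^*)$ with $V'(y^\circ)=0$. These are the only solutions of $E=\epsilon^*$, and $E'(y^*)>0$. The claims follow from $h(y)=g\big(g^{-1}(y)\epsilon^*/E(y)\big)$. ∎

## III. Lower Bounds on the Loss

**Theorem 1.** If an ensemble with $L$ sections is decodable at $\epsilon$, then

- (a) $\delta\ge c\mu_{\max}^2\ge c/L^2$;
- (b) $\delta\ge c\mu_{\min}$;
- (c) $\delta\ge c\mu_{\max}/J$ if $s_u$ takes the same value at all but at most $J\ge1$ sections;
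- (d) $\delta\ge c\mu_{\max}$ if $\epsilon\le\epsilon^*$.

*Proof.* Put $\epsilon_u=\epsilon s_u$ and

$$\Delta=\sum_u\mu_u(\epsilon^*-\epsilon_u),\qquad \Delta_+=\sum_u\mu_u(\epsilon_u-\epsilon^*)_+ .$$

We have $\delta=S\Delta/(r\epsilon^*N)$ and $S\ge lN$, so it suffices to prove the bounds for $\Delta$. Let

$$\Phi(y)=\frac{\epsilon P(y)}{S}-\sum_u\mu_uG(y_u),\qquad \frac{\partial\Phi}{\partial y_u}=\mu_u\big(F_u(y)-g^{-1}(y_u)\big).$$

At a local maximum on $[0,1]^L$, this derivative is nonnegative whenever $y_u>0$, so $y\le g(F(y))$. Hence $0$ is the only local maximum, and $\Phi\le0$. Note also that $\Phi(y^*\mathbf 1)=-y^{*l}\Delta/l$.

*Step 1: uneven shortening has a quadratic cost.* Take $y_u=y^*e^{t_u}$ with $t_u=c_0(\epsilon_u-\epsilon^*)$, where $y^*e^{c_0}<1$. Apply $e^t\ge1+t$ to each monomial of $P$. For small $|t|$, Taylor's theorem gives $G(y^*e^t)\le\epsilon^*y^{*l}(1/l+t)+Ct^2$. Therefore

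$$0\ge\Phi(y)\ge-\frac{y^{*l}\Delta}{l}+(c_0y^{*l}-Cc_0^2)\sum_u\mu_u(\epsilon_u-\epsilon^*)^2 .$$

Choosing $c_0$ small, we obtain

$$\sum_u\mu_u(\epsilon_u-\epsilon^*)^2\le C\Delta.\tag{3}$$

In particular $0\le\Delta\le1$.

*Step 2: the largest section must be crossed.* Let $\mu_v=\mu_{\max}$, and let $z$ maximize $\Phi$ on $\{y\in[0,1]^L:y_v\ge y^\circ\}$. Then $z_v=y^\circ$, since otherwise $z$ would be a nonzero local maximum. By (2),

$$-\frac{y^{*l}\Delta}{l}\le\Phi(z)\le\sum_u\mu_u\Big[\frac{(\epsilon_u-\epsilon^*)z_u^l}{l}-V(z_u)\Big]\le\frac{\Delta_+}{l}-\mu_{\max}V(y^\circ).$$

Thus

$$\mu_{\max}\le C(\Delta+\Delta_+).\tag{4}$$

*Step 3: the four bounds.* By (3) and Cauchy–Schwarz, $\Delta_+\le C\sqrt\Delta$, so (4) gives (a). If $\epsilon\le\epsilon^*$, then $\Delta_+=0$, which gives (d).

For (b), some $u$ has $\epsilon_u<\min E$. Otherwise the constant vector at the minimizer of $E$ would satisfy $y\le g(F(y))$. Now apply (3).

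For (c), one of the sums $\Delta_+$ and $\Delta+\Delta_+=\sum_u\mu_u(\epsilon^*-\epsilon_u)_+$ has at most $J$ nonzero terms. In either case (3) gives $\Delta_+\le C\sqrt{J\mu_{\max}\Delta}$, and (4) gives the claim. ∎

**Corollary 1.** If the $(l,r,L_0,\alpha)$ SFC ensemble of [10] is decodable at $\epsilon$, then

$$\delta\ge c\Big(\frac1{L_0}+\frac{\alpha-1}{\alpha+1}\Big).$$

For fixed $\alpha>1$, its BP threshold satisfies $\limsup_{L_0\to\infty}\epsilon^{\rm BP}\le\epsilon^*-c\,\frac{\alpha-1}{\alpha+1}$.

*Proof.* There are $2L_0+l$ sections, and $s_u=1$ at all but $2(l-1)$ of them. Since $S_u\propto\sum_{j=0}^{l-1}\alpha^{-|u-j|}$, we have $\mu_{\max}\ge\frac{\alpha-1}{l(\alpha+1)}$ as well as $\mu_{\max}\ge\frac1{2L_0+l}$. Apply (c). The second claim follows because $R\to1-l/r$. ∎

*Remark 1.* One may delete the check nodes that have only dummy sockets. Asymptotically, this replaces each term $m_u(1-s_u)/N$ of the rate loss by $m_u[(1-s_u)-(1-s_u)^r]/N$. The SFC ensemble has $s_u\ge1/l$, so for $\epsilon\le\epsilon^*$ its loss shrinks by at most a factor $l$.

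*Remark 2.* By Theorem 1, a loss $O(L^{-2})$ requires a mountain, with $\mu_{\max}/\mu_{\min}=\Omega(L)$. It also requires the shortened fraction to vary over $\Omega(L)$ sections. Neither feature suffices alone.

## IV. The Shifted SFC-LDPC Ensemble

The idea is informally as follows. A decoding wave that climbs a slope needs a surplus of check nodes, and a wave that descends can spare the same amount, to first order. In the SFC ensemble two waves climb, and nothing is recovered. We let one wave cross the whole mountain, and we move check nodes from the far slope to the near slope.

### A. The coupling kernel and the stationary front

We need a kernel for which the discreteness of the positions costs nothing. Let $k$ be the Fourier transform of a nonzero, real, even, smooth function supported in $[-\frac1{2r},\frac1{2r}]$ (angular frequency). Let $K$ be $k^2*k^2$, normalized to have integral $1$. Then $K$ is an even, strictly positive Schwartz function with spectrum in $[-1/r,1/r]$.

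Put $K_1(t)=-tK(t)$. Call a function *basic* if it is the convolution of $K$ or $K_1$ with a bounded continuous function.

**Lemma 2.** If $f$ is a polynomial of degree at most $r-1$ in basic functions, then for all real $t$ and $p$,

$$\sum_{v\in\mathbb Z}K(t-v)f(v-p)=(K*f)(t-p).$$

The same holds with $K_1$ in place of $K$. In particular, $\sum_vK(t-v)=1$.

*Proof.* Basic functions have bounded derivatives of all orders and spectrum in $[-1/r,1/r]$. So $s\mapsto K(t-s)f(s-p)$ is a Schwartz function with spectrum in $[-1,1]$. Only the zero frequency survives in Poisson's summation formula. ∎

We use the following case of [14, Theorem 1]. Let $f_1,f_2$ be continuous increasing bijections of $[0,1]$, and put $U(y)=\int_0^y(f_2^{-1}-f_1)$. Suppose that $U(1)=0$ and that $U>0$ at every fixed point of $f_2\circ f_1$ in $(0,1)$. Then, for every even positive probability density $K$ of bounded variation, the equation $Z=f_2(K*f_1(K*Z))$ has a nondecreasing solution with limits $0$ and $1$.

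By Lemma 1, this applies to $\epsilon^*y^{l-1}$ and $g$ after rescaling. We fix a nondecreasing $Z$ with $Z(-\infty)=0$, $Z(\infty)=y^*$ and

$$Z=g(X),\qquad X=\epsilon^*K*Y^{l-1},\qquad Y=K*Z .$$

Put $X_1=\epsilon^*K_1*Y^{l-1}$. On the space $C_b$ of bounded continuous functions, define

$$Af=(l-1)\epsilon^*K*\big(Y^{l-2}(K*f)\big),\qquad Tf=g'(X)\,Af .$$

**Lemma 3.** There are $\sigma,\kappa>0$ and $\varphi,\psi\in C_b$ such that

$$(I-T)\varphi=g'(X)(X_1-\sigma X),\qquad (I-T)\psi=\kappa-g'(X)X.\tag{5}$$

The proof is in Appendix A. The number $\sigma$ is our shift, and it does not depend on $L$.

### B. Code construction

Let $B$ be the constant of Lemma 4 below, let $L\ge B^2$, and put

$$W(t)=\sin^2\frac{\pi t}{L}+\frac1L,\qquad \widetilde W(t)=W(t+\sigma)+\frac B{L^2}.$$

The *shifted SFC ensemble* with parameters $(L,M,\epsilon)$ is defined as follows.

1. For each $i,u_1,\dots,u_l\in[1,L]$, take $\big\lfloor MW(i)\prod_jK(u_j-i)\big\rfloor$ variable nodes directed to $u_1,\dots,u_l$.
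2. Put $m_u=\big\lceil\frac{l\epsilon}{r\epsilon^*}M\widetilde W(u)\big\rceil$ check nodes in section $u$.
3. Attach the edges as in Section II-A.

**Theorem 2.** There is a constant $C_0$ such that the following holds for all sufficiently large $L$, all $M\ge L^4$ and all $\epsilon\in[\epsilon^*+C_0L^{-1/2},1]$. The shifted SFC ensemble satisfies $D_u\le S_u$, has length $N=\Theta(ML)$, is decodable at $\epsilon$, and has $\delta=O(L^{-2})$.

At the lower end of the range of $\epsilon$, the fraction of dummy sockets tends to $0$ and the rate tends to $1-l/r$.

For the proof, put $\beta=W'/W$ and $\xi=1/(L^2W)$. Then

$$\xi\le1/L,\qquad B\xi\le\sqrt\xi,\qquad \beta^2\le4\pi^2\xi,\qquad |W''|\le2\pi^2/L^2 .$$

Taylor's theorem gives, with constants independent of $B$,

$$\frac{W(t)}{W(u)}=1+\beta(u)(t-u)+O\big(\xi(u)\langle t-u\rangle^2\big),\tag{6}$$

$$\frac{W(t)}{\widetilde W(u)}=1+\beta(u)(t-u-\sigma)-B\xi(u)+O\big(\xi(u)\langle t-u\rangle^2\big).\tag{7}$$

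Extend $y\in[0,1]^L$ by zero to $\mathbb Z$. Dropping the roundings gives

$$F_u(y)\le\bar F_u(y):=\epsilon^*\sum_{i\in\mathbb Z}K(u-i)\frac{W(i)}{\widetilde W(u)}\Big(\sum_{v\in\mathbb Z}K(i-v)y_v\Big)_+^{l-1}.\tag{8}$$

**Lemma 4.** There is a constant $B$ such that, for all sufficiently large $L$, every $y\in[0,1]^L$ with $y_u\le g(F_u(y))+\xi(u)$ for all $u$ satisfies $\|y\|_\infty=O(L^{-1/2})$.

The proof is in Appendix B.

*Proof of Theorem 2.* By (7) and (8), $\epsilon s_u=F_u(\mathbf 1)\le\epsilon^*+O(L^{-1/2})$. So $s_u\le1$ if $C_0$ is large.

If $y\le g(F(y))$, then $\|y\|_\infty\le r\|y\|_\infty^{l-1}$. Together with Lemma 4 this forces $y=0$, so the ensemble is decodable.

It remains to count the nodes. For every real $t$, $\sum_{i=1}^LW(i+t)=L/2+1$. With $d_i=\min(i,L-i)$, restricting the $u_j$ to $[1,L]$ removes at most

$$CM\sum_i\Big(\frac{d_i^2}{L^2}+\frac1L\Big)\langle d_i\rangle^{-4}=O(M/L)$$

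variable nodes. Since $x-\lfloor x\rfloor\le\sqrt x$ and $\sum_v\sqrt{K(v)}<\infty$, rounding removes a further $O(L\sqrt M)=O(M/L)$. Hence

$$N=M\big(\tfrac L2+1+O(L^{-1})\big),\qquad \sum_um_u=\frac{l\epsilon}{r\epsilon^*}M\big(\tfrac L2+1+O(L^{-1})\big).$$

Therefore $\delta=\sum_um_u/N-l\epsilon/(r\epsilon^*)=O(L^{-2})$. ∎

## V. Decoding Error Probability at Finite Length

We now analyze the peeling decoder, which on the BEC is equivalent to BP with unlimited iterations.

**Theorem 3.** Fix $\gamma\in(0,1]$ and take $M=\lceil L^{4+\gamma}\rceil$ in Theorem 2. Then the ensemble average block error probability over BEC($\epsilon$) is $O(L^{-1/3})$, and $\delta=O(N^{-2/(5+\gamma)})$.

The proof uses two lemmas that hold for every ensemble of Section II. They are proved in Appendices C and D.

**Lemma 5.** Suppose that each section shares variable nodes with at most $w\ge1$ sections, itself included. Let $k_u$ be the number of residual edges in section $u$ when peeling stops. With probability at least $1-1/S$, there is $y\in[0,1]^L$ such that, for all $u$,

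$$y_u\le g(F_u(y))+Cw\sqrt{\frac{\ln S}{S_u}},\qquad k_u\le4S_uy_u+Cw\ln S .$$

**Lemma 6.** There is a constant $\theta>0$ with the following property. The probability that some nonempty stopping set has at most $\theta S_u$ edges in every section $u$ is at most $\exp\big(C\sum_uS_u^{-1/3}\big)-1$.

*Proof of Theorem 3.* Variable nodes of type $(i,u_1,\dots,u_l)$ exist only if $K(u_j-i)\ge1/(2M)$ for all $j$. As $K$ is a Schwartz function, $w=L^{o(1)}$. Also $S_u\ge cMW(u)$ and $W\le2$. So for large $L$,

$$Cw\sqrt{\frac{\ln S}{S_u}}\le L^{-2-\gamma/2+o(1)}W(u)^{-1/2}\le\xi(u).$$

By Lemmas 5 and 4, with probability at least $1-1/S$ we have $k_u=O(L^{-1/2}S_u)\le\theta S_u$ for all $u$.

The residual variable nodes form a stopping set. Since $W(u)\ge4d_u^2/L^2+1/L$,

$$\sum_uS_u^{-1/3}=O(LM^{-1/3})=O(L^{-1/3}).$$

Lemma 6 now gives the error bound. Finally, $N=\Theta(L^{5+\gamma})$ and $\delta=O(L^{-2})$. ∎

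## VI. Conclusion

When rate and threshold are counted together, no choice of $\alpha$ takes the SFC ensemble below the order $1/L$. Unequal sections are nevertheless necessary for any better order. Combined with a shift of the check nodes, they attain $L^{-2}$ for $\epsilon\ge\epsilon^*+C_0L^{-1/2}$, which is optimal in the class of Section II.

The results are asymptotic, and we have not evaluated the constants. We have not proved that the finite-length exponent $2/5$ is optimal. The extension to other channels is also open.

## Appendix A: Proof of Lemma 3

Since $K>0$ and $X<1$, the functions $X'$ and $Z'=g'(X)X'$ are positive, bounded, continuous and integrable. Differentiating the front equation gives $AZ'=X'$, so $TZ'=Z'$. The kernel of $A$ is symmetric and strictly positive. Hence

$$\int X'\,Tf=\int Z'\,Af=\int X'f\qquad(f\in C_b).\tag{9}$$

The function $T1$ tends to $0$ at $-\infty$ and to $h'(y^*)<1$ at $+\infty$. Choose a compactly supported continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on a large interval. Then $\|(1-\chi)T\|<1$, and $\chi T$ is compact by the Arzelà–Ascoli theorem. Thus $I-T$ is a Fredholm operator of index $0$.

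If $Tf=f$, then $|f|\le T|f|$, and (9) forces equality. As the kernel is strictly positive, $f$ does not change sign. Applying this to $f-\lambda Z'$, with $\lambda$ chosen so that $\int X'(f-\lambda Z')=0$, gives $f=\lambda Z'$.

So the null space of $I-T$ has dimension one, and its range has codimension one. By (9), the range is $\{f:\int X'f=0\}$. Both right-hand sides of (5) lie in this range for

$$\sigma=\frac{\int Z'X_1}{\int Z'X},\qquad \kappa=\frac{\int Z'X}{\int X'} .$$

Both numbers are positive, since $X>0$ and $X_1(t)=\epsilon^*\int sK(s)Y(t+s)^{l-1}ds>0$. ∎

## Appendix B: Proof of Lemma 4

Fix $\eta>0$ with $\epsilon^*(1+\eta)^{l-1}<1$, and put $H_u=g\circ\bar F_u$ for $u\in\mathbb Z$. By (7), for large $L$, $\bar F_u$ takes values in $[0,1]$ on real sequences bounded by $1+\eta$. On these sequences $H$ is nonnegative and order preserving.

For $p\in\mathbb R$, define the barrier

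$$b^p_v=Z(v-p)+\beta(v)\varphi(v-p)+B\xi(v)\psi(v-p)\qquad(v\in\mathbb Z).$$

It satisfies $b^p_v=Z(v-p)+O(L^{-1/2})$.

*Step 1: the barrier inequality.* We show that, for a suitable $B$,

$$b^p_u\ge H_u(b^p)+2\xi(u)\qquad\text{for all }u\in\mathbb Z,\ p\in\mathbb R.\tag{10}$$

In this step the implied constants do not depend on $B\le\sqrt L$.

Exchanging $t$ and $u$ in (6) gives $\xi(t)/\xi(u)=1+O(L^{-1/2}\langle t-u\rangle^2)$. Also $\beta'=W''/W-\beta^2=O(\xi)$. Therefore

$$|\beta(t)-\beta(u)|+B|\xi(t)-\xi(u)|=O\big(\xi(u)\langle t-u\rangle^3\big).$$

Fix $u$, abbreviate $\beta=\beta(u)$ and $\xi=\xi(u)$, and put $\zeta=\beta\varphi+B\xi\psi$. Then $\|\zeta\|_\infty=O(\sqrt\xi)$ and

$$b^p_v=(Z+\zeta)(v-p)+O(\xi\langle v-u\rangle^3).$$

By (5), $\varphi=g'(X)(A\varphi+X_1-\sigma X)$ and $\psi=\kappa+g'(X)(A\psi-X)$. So $Z+\zeta$ is a polynomial of degree at most $r-1$ in basic functions, and Lemma 2 applies. The function $t_+^{l-1}$ and its derivative are Lipschitz on bounded sets. Hence

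$$\Big(\sum_vK(i-v)b^p_v\Big)_+^{l-1}=\big[Y^{l-1}+(l-1)Y^{l-2}(K*\zeta)\big](i-p)+O(\xi\langle i-u\rangle^3).$$

Multiply by (7) at $t=i$ and by $\epsilon^*K(u-i)$, and sum over $i$. The errors sum to $O(\xi)$, because all moments of $K$ are finite. Lemma 2 evaluates the main terms, since $l-1\le r-1$. We obtain

$$\bar F_u(b^p)=\big[X+A\zeta+\beta(X_1-\sigma X)-B\xi X\big](u-p)+O(\xi).$$

Expanding $g$ around $X$ and using (5), with all functions evaluated at $u-p$,

$$\begin{aligned}b^p_u-H_u(b^p)&=\beta\big[(I-T)\varphi-g'(X)(X_1-\sigma X)\big]+B\xi\big[(I-T)\psi+g'(X)X\big]+O(\xi)\\&=(B\kappa+O(1))\,\xi .\end{aligned}$$

A large constant $B$ gives (10). In particular, $b^p>0$ on $\mathbb Z$.

Now let $y$ be as in the lemma, extended by zero. By (8), $y_u\le H_u(y)+\xi(u)$ on $[1,L]$. Outside $[1,L]$ we have $y<b^p$ for every $p$.

*Step 2: $y<b^{-L}$.* Write $b=b^{-L}$. As $L\to\infty$, $b_v=y^*+o(1)$ uniformly for $v\ge-L/2$. By (7) and the decay of $K$,

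$$\frac{d}{dq}H_u(b+q\mathbf 1)=h'(y^*+q)+o(1)$$

uniformly for $u\in[1,L]$ and $0\le q\le1-y^*+\eta/2$. On this range, Lemma 1 and compactness give $h(y^*+q)-y^*\le(1-c)q$. So $H_u(b+q\mathbf 1)\le H_u(b)+q$ for large $L$.

Suppose that $q=\max_{u\in[1,L]}(y_u-b_u)\ge0$. Then $q$ lies in the above range, and $y\le b+q\mathbf 1$. At a maximizing $u$,

$$b_u+q=y_u\le H_u(b)+q+\xi(u),$$

which contradicts (10).

*Step 3: sliding.* Increase $p$ from $-L$. If $y<b^p$ ever fails, then by continuity there is a first $p$ with $y\le b^p$ and $y_u=b^p_u$ for some $u\in[1,L]$. This gives $b^p_u\le H_u(b^p)+\xi(u)$, again contradicting (10).

Thus $y<b^p$ for all $p\ge-L$. Letting $p\to\infty$ gives $\|y\|_\infty=O(L^{-1/2})$. ∎

## Appendix C: Proof of Lemma 5

*Step 1: the process.* Call a half-edge *alive* if its variable node is erased and not yet recovered. Call a socket *occupied* if it is attached to an alive half-edge. Given the history of these two sets, the bijection between them is uniform in each section. So the decoder can be generated as follows.

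Reveal the erasures. Start with all sockets occupied, and vacate uniformly random sockets until each section has the right number. Then repeat the following step while it is possible.

1. By a fixed rule, vacate a socket that is the only occupied socket of its check node.
2. Kill a uniformly random alive half-edge of that section.
3. Kill the other $l-1$ half-edges of its variable node one at a time. Each time, vacate a uniformly random occupied socket in the section of that half-edge.

Give all half-edges and sockets independent uniform labels in $[0,1]$, and make every random choice by taking the largest available label. Let $y_u$ and $x_u$ be the labels of the last half-edge and the last socket chosen in this way in section $u$. Both are initially $1$.

By induction, given the past, the labels of the alive half-edges and the occupied sockets are independent and uniform on $[0,y_u]$ and $[0,x_u]$, respectively. So the choices have the correct law.

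*Step 2: three expressions for $k_u$.* When the process stops, $k_u$ equals each of the following counts.

(i) The number of half-edges in section $u$ whose variable node is erased and has all its labels below the corresponding coordinates of $y$.

(ii) The number of sockets in section $u$ with label below $x_u$ whose check node has another such socket. Indeed, every occupied socket is counted. A vacant socket with label below $x_u$ was the last occupied socket of its check node. The other sockets of that node were all vacated by random choices, so this socket is not counted.

(iii) The number of points below $x_uy_u$ in a sample of $S_u$ independent uniform points. Indeed, whenever the number of occupied sockets in section $u$ falls from $k$ to $k-1$, one of $x_u,y_u$ is multiplied by a factor. Given the past, this factor is distributed as the maximum of $k$ uniform variables. Continue with independent factors after the process stops. The successive products are then distributed as the decreasing order statistics of such a sample.

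*Step 3: uniform concentration.* For deterministic arguments, the three counts have means $S_uy_uF_u(y)$, $S_ux_ug(x_u)$ and $S_ux_uy_u$. Each count $Q$ is a sum of independent variables in $[0,r]$, so the Chernoff bound gives

$$\Pr\big(|\sqrt Q-\sqrt{\mathbb EQ}|\ge t\big)\le2e^{-t^2/r}.$$

Each count is a monotone function of at most $w$ arguments, where the argument in (iii) is the product $x_uy_u$. Its mean varies by at most $r$ within a cell of the grid of mesh $1/S$.

Take a union bound over at most $3L(S+1)^w$ grid points. With probability at least $1-1/S$, the deviation is at most $t=C\sqrt{w\ln S}$ for all arguments at once. On this event, $\sqrt{k_u}$ is within $t$ of each of

$$\sqrt{S_uy_uF_u(y)},\qquad\sqrt{S_ux_ug(x_u)},\qquad\sqrt{S_ux_uy_u}.\tag{11}$$

*Step 4: an approximate fixed point.* Call $u$ *small* if $\sqrt{k_u}\le2t$. Let $y'$ be $y$ with its small coordinates set to zero. Both claims hold for $y'$ at small $u$.

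Let $v$ be any other section. The three numbers in (11) lie between $\frac12\sqrt{k_v}$ and $\frac32\sqrt{k_v}$. This gives $k_v\le4S_vy_v$ and $1/9\le g(x_v)/y_v\le9$. Since $x\le g(x)\le rx$, the numbers $x_v$ and $y_v$ agree up to a constant factor. Comparing the last two numbers in (11) now gives

$$y_v\le g(x_v)+O\big(t/\sqrt{S_v}\big).\tag{12}$$

A small section $u$ has $S_uy_uF_u(y)\le9t^2$. Passing from $y$ to $y'$ deletes from $S_vy_vF_v(y)$ only the monomials that involve a small section. Their total is at most $9lwt^2$. Hence

$$\sqrt{S_vy_vF_v(y')}\ge\sqrt{S_vx_vy_v}-2t-3t\sqrt{lw},$$

and so $x_v\le F_v(y')+O\big(t\sqrt{w/S_v}\big)$. Since $g$ is increasing and Lipschitz, (12) gives the first claim for $y'$. ∎

## Appendix D: Proof of Lemma 6

A stopping set has $k_u\ne1$ edges in each section $u$. Fix a vector $(k_u)$ whose nonzero entries lie in $[2,\theta S_u]$, where $\theta\le1/r$. Products below run over the nonzero entries.

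Put $z_u=(k_u/S_u)^{1/l}$. By (2), the number of sets of variable nodes with these edge counts is at most

$$\frac{\prod_a\big(1+\prod_jz_{u_j(a)}\big)}{\prod_uz_u^{k_u}}\le\frac{e^{P(z)}}{\prod_uz_u^{k_u}}\le\prod_u\Big(\frac{eS_u}{k_u}\Big)^{k_u/l}.$$

If such a set is a stopping set, its edges in section $u$ lie within some $\lfloor k_u/2\rfloor$ check nodes. This has probability at most

$$\binom{m_u}{\lfloor k_u/2\rfloor}\Big(\frac{k_u}{2m_u}\Big)^{k_u}\le\Big(\frac{erk_u}{2S_u}\Big)^{k_u/2},$$

independently over the sections.

Since $\frac12-\frac1l\ge\frac16$, the expected number of stopping sets with these counts is at most $\prod_u\big(C_1(k_u/S_u)^{1/6}\big)^{k_u}$ for a constant $C_1$. Choose $\theta$ so that $C_1\theta^{1/6}\le\frac12$. Then

$$\sum_{2\le k\le\theta S_u}\big(C_1(k/S_u)^{1/6}\big)^k\le C_1^2S_u^{-1/3}\sum_{k\ge2}k^{1/3}2^{2-k}\le CS_u^{-1/3}.$$

Summing over all nonzero vectors $(k_u)$ gives at most $\prod_{u=1}^L(1+CS_u^{-1/3})-1$, which proves the lemma. ∎
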